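\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{mathrsfs}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Logarithmic regret for learning strategies with two clocks]{Logarithmic regret for decaying exploration learning strategies with two clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $\varepsilon$-greedy $Q$-learning in finite communicating Markov decision processes with unique optimal actions. The exploration rate may depend on the iteration number $t$ (global clock) and on the number $N_t$ of visits to the current state (local clock). We show that the exploration rate $\min\{1,tg(t)/N_t^2\}$, combined with an explicit learning rate satisfying the Robbins-Monro conditions, gives the expected regret $O(g(T)\ln T)$. Here $g$ tends to infinity arbitrarily slowly and does not depend on the model. This order is the best possible. With the local clock alone, a concave regret bound $F(T)$ is attainable if and only if every iterate $F\circ\dots\circ F$ grows faster than the logarithm. With a decreasing function of the global clock, no bound $T^\theta$, $\theta<1$, is attainable. The usual visit-count learning rates also rule out polylogarithmic regret.
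\end{abstract}
\subjclass[2020]{93E35, 62L20, 90C40}
\keywords{Reinforcement learning, decaying exploration, regret, local and global clocks, Robbins-Monro conditions, communicating Markov decision processes}

\maketitle

\section{Problem description}
\label{sec:1}
An agent who learns to control an unknown Markov decision process (MDP) has to try actions which look inferior, and pays for doing so. The simplest method of this kind is $Q$-learning \cite{watkins1989} with $\varepsilon$-greedy exploration. It has two parameters: the probability $\varepsilon_t$ of taking a random action, and the learning rate $\alpha_t$. Each of them can be driven by the global clock $t$, by a local clock which counts the visits to the current state or state-action pair, or by both.

The algorithm converges if the learning rates accumulated at each state-action pair satisfy the Robbins-Monro conditions \cite{tsitsiklis1994}. Partially confirming a conjecture of Bradtke \cite{bradtke1994}, Rokhlin \cite{rokhlin2018} verified these conditions for monotone functions of both clocks, when the MDP is communicating and the exploration is persistent: $\varepsilon_t\ge c>0$. He raised the question of joint conditions on the two parameters when the exploration decays.

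The purpose of letting $\varepsilon_t$ decay is to stop paying for exploration, and convergence says little about this. For instance, let $N_t$ be the number of visits to the current state. The rule $\varepsilon_t=c/N_t$ of \cite{singh2000} ensures convergence with suitable learning rates. Yet we shall see that in a two-state MDP it takes, in expectation, at least of order $T/\ln T$ non-optimal actions in $T$ steps. So we ask a stronger question. What is the least expected loss (regret) which the two parameters can guarantee in all communicating MDPs, and which clocks are needed for it?

Already for bandits, no method which works for all models has regret $o(\ln T)$ \cite{lai1985}. For bandits the order $\ln T$ is achieved by $\varepsilon_t=C/t$, if $C$ is large enough for the given model \cite{auer2002}. For MDPs logarithmic regret has been obtained by directed exploration, based on confidence bounds or on planning in an estimated model: see \cite{burnetas1997,jaksch2010,yang2021,boone2025}. For $\varepsilon$-greedy exploration the bounds known to us are polynomial in $T$. Dann et al.\ \cite{dann2022} treat episodic problems with a fixed $\varepsilon$, and leave the case of decreasing $\varepsilon$ open. Nanda and Chen \cite{nanda2025} estimate the error of on-policy $Q$-learning. Singh et al.\ \cite{singh2026} prove a high-probability regret bound close to $T^{9/10}$ for a smoothed $\varepsilon$-greedy rule with the global clock, using lower bounds on stationary probabilities.

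In this paper we show that $\varepsilon$-greedy $Q$-learning reaches the logarithmic order, up to an arbitrarily slowly growing factor, with the exploration rate
$$\varepsilon_t=\min\{1,\,tg(t)/N_t^2\}.$$
This is the main result: Theorem \ref{th:1}. Under this rule a frequently visited state is explored with probability of order $g(t)/t$, while a state whose local clock lags behind $\sqrt t$ is explored with probability one. Hence a single random action can start a long excursion. The rate \emph{increases} with the global clock when the local clock is fixed, and this feature is necessary. For rates which are non-increasing in $t$, the attainable concave bounds $F(T)$ are exactly those whose iterates all grow faster than $\ln T$ (Theorems \ref{th:2} and \ref{th:3}). They include $\exp((\ln T)^\theta)$, $0<\theta<1$, but no power of $\ln T$. Finally, the usual local learning rates are incompatible with polylogarithmic regret (Theorem \ref{th:4}). This contrasts with average reward temporal difference learning, where it is the absence of the local clock that causes trouble \cite{antrobius2026}.

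Several ingredients are known. The proof of Lemma \ref{lem:2} follows the epoch argument of \cite{tsitsiklis1994,evendar2003}. Chain examples are standard, and the iterated loss of visits along a chain was used in \cite{coquelin2007,orseau2024} for lower bounds in tree search. Long excursions can also be produced by repeating a random action for a random time \cite{dabney2021}, but we keep the ordinary $\varepsilon$-greedy rule.

Our bounds concern the growth in $T$ for a fixed MDP. The constants depend on the gaps between action values, so the results do not imply gap-independent bounds such as that of \cite{singh2026}. They also grow very fast with the number of states. For undirected exploration at least an exponential growth is to be expected \cite{osband2019}.

\section{Markov decision processes, $Q$-learning and regret}
\label{sec:2}
Let $X$ and $A$ be finite sets of states and actions, $d=|X|$, and let $A$ be linearly ordered. At time $t=1,2,\dots$ the agent is in the state $x_t$, takes an action $a_t$, receives a reward $r_t$ and moves to $x_{t+1}$. Given the past, the law of $(r_t,x_{t+1})$ depends only on $(x_t,a_t)$. Denote by $q(y|x,a)$ the transition probabilities, by $q_*$ the least positive one, and by $r(x,a)$ the mean reward. The discount factor $\beta\in(0,1)$ is fixed throughout the paper. The rewards are bounded: $|r_t|\le(1-\beta)B$. Put
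$$\mathscr F_t=\sigma(x_1,a_1,r_1,\dots,x_t),\qquad \mathscr G_t=\sigma(\mathscr F_t,a_t).$$
We call $(x,y)$ an \emph{edge} if $q(y|x,a)>0$ for some $a$. The MDP is \emph{communicating} if the resulting directed graph is strongly connected.

The operator
$$(Hf)(x,a)=r(x,a)+\beta\sum_y q(y|x,a)\max_{a'}f(y,a')$$
is a $\beta$-contraction in the maximum norm. Let $Q$ be its fixed point and $V(x)=\max_aQ(x,a)$. An action $a$ is optimal in $x$ if the gap $V(x)-Q(x,a)$ vanishes. Let $\Delta$ be the least positive gap ($\Delta=1$ if there is none). Denote by $\mathscr M$ the class of communicating MDPs having exactly one optimal action in each state.

The local clocks are
$$N_t(x)=\sum_{k=1}^tI_{\{x_k=x\}},\qquad n_t(x,a)=\sum_{k=1}^tI_{\{x_k=x,a_k=a\}},$$
and we write $N_t=N_t(x_t)$, $n_t=n_t(x_t,a_t)$. For a $\mathscr G_t$-measurable learning rate $\alpha_t\in[0,1]$ put $\gamma_t(x,a)=\alpha_tI_{\{x_t=x,a_t=a\}}$. The algorithm is
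$$Q_{t+1}(x,a)=(1-\gamma_t(x,a))Q_t(x,a)+\gamma_t(x,a)\bigl(r_t+\beta\max_{a'}Q_t(x_{t+1},a')\bigr),\qquad Q_1=0.$$
Clearly $\|Q_t\|\le B$ and $\|Q\|\le B$. (The upper bounds below hold for any $Q_1$, after enlarging $B$.) The Robbins-Monro conditions are
\begin{equation}\label{2.1}
\sum_t\gamma_t(x,a)=\infty,\qquad\sum_t\gamma_t^2(x,a)<\infty\qquad\text{a.s. for all }(x,a).
\end{equation}
The greedy action $b_t(x)$ is the first maximizer of $Q_t(x,\cdot)$. The learning strategy is
\begin{equation}\label{2.2}
\mathsf P(a_t=a|\mathscr F_t)=\frac{\varepsilon_t}{|A|}+(1-\varepsilon_t)I_{\{a=b_t(x_t)\}},\qquad\varepsilon_t=\varepsilon(t,N_t),
\end{equation}
where $\varepsilon:\mathbb N\times\mathbb N\to[0,1]$ is a given function.

We define the regret by
$$R_T=\mathsf E\sum_{t=1}^T\bigl(V(x_t)-Q(x_t,a_t)\bigr).$$
It lies between $\Delta$ and $2B$ times the expected number of non-optimal actions. Since $\mathsf E(V(x_t)-\sum_{k\ge t}\beta^{k-t}r_k)=\sum_{k\ge t}\beta^{k-t}\mathsf E(V(x_k)-Q(x_k,a_k))$, it differs by $O(1)$ from the expectation of the discounted regret used in \cite{singh2026}. If $\|Q_t-Q\|\le\Delta/3$, then all greedy actions are optimal. Hence
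\begin{equation}\label{2.3}
R_T\le2B\sum_{t=1}^T\bigl(\mathsf E\varepsilon_t+\mathsf P(\|Q_t-Q\|>\Delta/3)\bigr).
\end{equation}

A \emph{gauge} is a concave non-decreasing function $F$ on $[0,\infty)$ with $F(0)=0<F(1)\le1$. Note that $F(\lambda u)\ge\lambda F(u)$ for $\lambda\le1$ and $F(\lambda u)\le\lambda F(u)$ for $\lambda\ge1$. We write $F^{\circ k}$ for the $k$-th iterate of $F$. The algorithm \emph{attains} $F$ if, with one and the same function $\varepsilon$, we have $R_T=O(F(T))$ for every MDP in $\mathscr M$.

Below $c$, $C$ are positive constants which do not depend on time and may change from line to line. Time intervals consist of integers. We need two auxiliary estimates. The first is a standard form of the Chernoff bound.

\begin{lemma}\label{lem:1}
Let $\mathcal T$ be a finite deterministic interval and let $\xi_t\in\{0,1\}$ be $\mathscr F_{t+1}$-measurable. Put $Z=\sum_{t\in\mathcal T}\xi_t$, $\Pi=\sum_{t\in\mathcal T}\mathsf E(\xi_t|\mathscr F_t)$. Then for $m>0$
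$$\mathsf P(\Pi\ge m,\ Z<m/2)\le e^{-m/7},\qquad\mathsf P(\Pi\le m,\ Z>2m)\le e^{-m/7}.$$
\end{lemma}
\begin{proof}
Successive conditioning and the inequality $1+u\le e^u$ give $\mathsf E(2^{-Z}e^{\Pi/2})\le1$ and $\mathsf E(2^Ze^{-\Pi})\le1$. Apply the Markov inequality, noting that $(1-\ln2)/2>1/7$ and $2\ln2-1>1/7$.
\end{proof}

Put $\rho=q_*/(4|A|)$ and $S_{\mathcal T}(x)=\sum_{t\in\mathcal T}\varepsilon_tI_{\{x_t=x\}}$. Fix $\mu\ge1/\rho$. Apply Lemma \ref{lem:1} with $m=4\rho\mu$ to each transition $(x,a,y)$ of positive probability. If $S_{\mathcal T}(x)\ge\mu$, the lemma gives at least $2\rho\mu$ such transitions, and at most one of them ends after $\mathcal T$. So, outside an event of probability at most $d^2|A|e^{-\rho\mu/2}$, the following holds for all $x$:
\begin{equation}\label{2.4}
\begin{gathered}
\text{if $S_{\mathcal T}(x)\ge\mu$, then each pair $(x,a)$, and the end $y$ of each edge $(x,y)$,}\\
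\text{is visited at least $\rho\mu$ times during $\mathcal T$.}
\end{gathered}
\end{equation}

The second estimate requires no balance between the numbers of visits to different pairs.

\begin{lemma}\label{lem:2}
For any $\eta>0$ there exist $J\in\mathbb N$ and $K,c>0$, depending only on $\eta,\beta,B$, with the following property. Let $1\le s_0<\dots<s_J=T$ and $\overline\gamma>0$ be deterministic. Let $G$ be the event that for all $(x,a)$
$$\max_{s_0\le t<T}\gamma_t(x,a)\le\overline\gamma,\qquad\sum_{s_j\le t<s_{j+1}}\gamma_t(x,a)\ge K,\quad j=0,\dots,J-1.$$
Then $\mathsf P(G\cap\{\|Q_T-Q\|>\eta\})\le2d|A|T^2e^{-c/\overline\gamma}$.
\end{lemma}
\begin{proof}
Put $w_t=r_t+\beta\max_{a'}Q_t(x_{t+1},a')-(HQ_t)(x_t,a_t)$. By Hoeffding's lemma, $\mathsf E(e^{\lambda w_t}|\mathscr G_t)\le e^{\lambda^2B^2/2}$. For each pair $(x,a)$ put $\gamma_t'=\min\{\gamma_t(x,a),\overline\gamma\}$ and
$$W_{s_0}=0,\qquad W_{t+1}=(1-\gamma_t')W_t+\gamma_t'w_t.$$
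Then
$$\mathsf E(e^{\lambda W_{t+1}}|\mathscr G_t)\le\exp\bigl((1-\gamma_t')\lambda W_t+\gamma_t'\lambda^2\overline\gamma B^2/2\bigr)\le e^{\lambda W_t}+e^{\lambda^2\overline\gamma B^2/2}.$$
Thus $\mathsf Ee^{\lambda W_t}\le Te^{\lambda^2\overline\gamma B^2/2}$ for $t\le T$. Put $\delta=\eta(1-\beta)/8$ and take $\lambda=\pm\delta/(\overline\gamma B^2)$. We see that $|W_t|\le\delta$ for all pairs and all $t\in[s_0,T]$, outside an event of probability at most $2d|A|T^2\exp(-\delta^2/(2\overline\gamma B^2))$.

Suppose that these inequalities and $G$ hold. For each pair the process $Y_t=Q_t-Q-W_t$ satisfies
$$Y_{t+1}=(1-\gamma_t)Y_t+\gamma_t(HQ_t-HQ).$$
Put $D_j=\max_{s_j\le t\le T}\|Q_t-Q\|$. For $t\in[s_{j+1},T]$ we get $|Y_t|\le e^{-K}(D_j+\delta)+\beta D_j$. With $e^{-K}=(1-\beta)/2$ this gives
$$D_{j+1}\le\frac{1+\beta}2D_j+2\delta,\qquad D_J\le2B\left(\frac{1+\beta}2\right)^J+\frac\eta2.$$
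It remains to take $J$ large enough.
\end{proof}

\section{Logarithmic regret for learning strategies with two clocks}
\label{sec:3}
Consider a function $g:[1,\infty)\to[1,\infty)$ such that
\begin{itemize}
\item[(i)] $g$ is non-decreasing;
\item[(ii)] $g(t^2)\le2g(t)$ for all $t$.
\end{itemize}
These conditions imply $g(t)=O(\ln t)$. Put $h(t)=\sqrt{g(t)}\,(1+\ln t)$ and
\begin{equation}\label{3.1}
\varepsilon_t=\min\left\{1,\frac{tg(t)}{N_t^2}\right\},\qquad\alpha_t=\frac1{h(t)}\min\left\{1,\frac{\sqrt t}{n_t}\right\}.
\end{equation}
In the next three lemmas the MDP is communicating, the rates are given by (\ref{3.1}), and $b_t:X\to A$ in (\ref{2.2}) may be any $\mathscr F_t$-measurable map.

First we show that every pair keeps receiving new visits, however unevenly the past visits were distributed.

\begin{lemma}\label{lem:3}
Put $L=3\cdot4^d$, $\kappa=\rho^d/2$. For all sufficiently large integers $s$, with probability at least $1-d^4|A|s^{-\kappa g(s)}$, each pair $(x,a)$ is visited at least $\kappa g(s)\ln s$ times during $[s,s^L)$.
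\end{lemma}
\begin{proof}
Put $m=g(s)\ln s$, $v_i=s^{4^i}$ and $u=s^L=v_d^3$. Let $s$ be so large that $g(s)\le s$, $\rho^dm\ge1$ and $u-1>dv_d^2$. Outside an event of probability at most $d^4|A|e^{-\kappa m}$, property (\ref{2.4}) holds for all
$$\mathcal T=[v_{i+1},u),\qquad\mu=\rho^km,\qquad0\le i,k\le d-1.$$
Fix a trajectory for which this is the case.

One of the $d$ numbers $N_{u-1}(x)$ exceeds $v_d^2$. So one of the $d$ intervals $(v_i^2,v_{i+1}^2]$, $0\le i\le d-1$, contains none of these numbers. Fix such an $i$ and put $v=v_{i+1}$, $\mathcal T=[v,u)$. Every state is now either \emph{light}: $N_{u-1}(x)\le v_i^2$, or \emph{heavy}: $N_{u-1}(x)>v^2$. At least one state is heavy.

If $x_t$ is light and $t\in\mathcal T$, then $N_t^2\le v\le t$ and $\varepsilon_t=1$. So, for a light state, $S_{\mathcal T}(x)$ equals the number of visits to $x$ during $\mathcal T$.

Let $x$ be heavy. The $j$-th visit to $x$ occurs at a time $t\ge j$. Hence the visits with numbers $j=v,\dots,v^2$ occur during $\mathcal T$, and at these visits $\varepsilon_t\ge g(s)/j$. It follows that
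$$S_{\mathcal T}(x)\ge g(s)\sum_{j=v}^{v^2}\frac1j\ge m.$$

By (\ref{2.4}) and induction on $k\le d-1$, we have $S_{\mathcal T}(y)\ge\rho^km$ for every state $y$ which can be reached from a heavy state along at most $k$ edges. For $k=d-1$ this covers all states. One more application of (\ref{2.4}) gives at least $\rho^dm$ visits to each pair.
\end{proof}

\begin{lemma}\label{lem:4}
For any $\eta>0$ there exists $g_0$ such that, if $\sup g>g_0$, then the first condition (\ref{2.1}) holds and
$$\mathsf P(\|Q_T-Q\|>\eta)\le T^{-3},\qquad T\ge T_*.$$
The number $g_0$ depends only on $\eta$ and on upper bounds for $d$, $|A|$, $B$, $1/q_*$. The number $T_*$ depends only on the same quantities and on $g$.
\end{lemma}
\begin{proof}
Take $J,K,c$ from Lemma \ref{lem:2} and put
$$\Lambda=4L,\qquad s=\lfloor T^{1/\Lambda^J}\rfloor,\qquad s_j=s^{\Lambda^j}\quad(j<J),\qquad s_J=T.$$
For large $T$ we have $T\le s^{2\Lambda^J}$. By (i) and (ii), $h(T)\le C_1\sqrt{g(s)}\ln s$, where $C_1$ depends only on $\Lambda$ and $J$.

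Apply Lemma \ref{lem:3} at the times $s_j^4$, $j<J$. Outside an event of probability at most $Jd^4|A|s^{-\kappa g(s)}$, each pair is visited at least $\kappa g(s)\ln s$ times in each interval $[s_j^4,s_{j+1})$. Fix a pair and an index $j$.

If $n_{s_{j+1}-1}(x,a)\le s_j^2$, then at all these visits $n_t\le\sqrt t$ and $\alpha_t\ge1/h(T)$. Hence
$$\sum_{s_j\le t<s_{j+1}}\gamma_t(x,a)\ge\frac{\kappa\sqrt{g(s)}}{C_1}.$$
Otherwise the visits to $(x,a)$ with numbers $k=s_j,\dots,s_j^2$ occur during $[s_j,s_{j+1})$, and at these visits $\alpha_t\ge\sqrt{s_j}/(kh(T))$. Hence
$$\sum_{s_j\le t<s_{j+1}}\gamma_t(x,a)\ge\frac{\sqrt s\ln s}{h(T)}\ge\frac1{C_1}\sqrt{\frac s{g(s)}}.$$
If $g_0$ and $T$ are large, both bounds exceed $K$. In particular, $\mathsf P(\sum_{t\ge s}\gamma_t(x,a)\ge K)\to1$ as $s\to\infty$. This implies the first condition (\ref{2.1}).

Furthermore, $\gamma_t\le\overline\gamma=1/h(s)$ for $t\ge s$. By Lemma \ref{lem:2},
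$$\mathsf P(\|Q_T-Q\|>\eta)\le Jd^4|A|s^{-\kappa g(s)}+2d|A|T^2s^{-c\sqrt{g(s)}}.$$
Since $T\le s^{2\Lambda^J}$, the right-hand side is at most $T^{-3}$ when $g_0$ and $T$ are large enough.
\end{proof}

It remains to estimate the cost of exploration. A state by state estimate is too crude, since $\sum_j\min\{1,Tg(T)/j^2\}$ has the order $\sqrt{Tg(T)}$. Instead we show that all states are explored about equally often, and then look at the most visited one.

\begin{lemma}\label{lem:5}
Assume that $\mathsf P(b_t\ne b)=O(t^{-3})$ for some deterministic map $b:X\to A$. Then
$$\mathsf E\sum_{s\le t<2s}\varepsilon_t\le Cg(2s),\qquad s\in\mathbb N.$$
\end{lemma}
\begin{proof}
We may assume that $s$ is large. Recurrence and transience refer to the Markov chain with the transition matrix $q(y|x,b(x))$. We call $(x,y)$ a $b$-edge if $q(y|x,b(x))>0$. Put
$$M=\sqrt{2sg(2s)},\qquad U_t(x)=N_t(x)+M.$$
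For $t\in[s,2s]$ we have $M^2/4\le tg(t)\le M^2$, and so
\begin{equation}\label{3.2}
\frac{M^2}{4U_t^2(x_t)}\le\varepsilon_t\le\frac{4M^2}{U_t^2(x_t)}.
\end{equation}

(a) We claim that there is a constant $C_0$ such that, with probability $1-O(1/s)$, for all $t\in[s,2s]$
\begin{equation}\label{3.3}
\begin{aligned}
&b_t=b,\\
&U_t(x)\le C_0U_t(y)&&\text{if $x,y$ lie in the same recurrent class},\\
&U_t(x)\le C_0M&&\text{if $x$ is transient}.
\end{aligned}
\end{equation}
With probability $1-O(1/s)$ we have $b_k=b$ for all $k\ge\sqrt s$. We work on this event.

For a $b$-edge $(x,y)$ let $Z_t(x,y)$ be the number of $k<t$ with $x_k=x$, $x_{k+1}=y$. Let $\Pi_t(x,y)$ be the corresponding sum of conditional probabilities. The action $b_k(x_k)$ has conditional probability at least $1/|A|$, so
$$\Pi_t(x,y)\ge4\rho\,(N_t(x)-\sqrt s-1).$$
Apply Lemma \ref{lem:1} for all $t\le2s$ and all integers $m\in[\sqrt s,2s]$. Outside an event of probability $O(s^2e^{-\sqrt s/7})$ we get $\Pi_t\le2Z_t+\sqrt s+1$. Therefore
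\begin{equation}\label{3.4}
U_t(x)\le C(Z_t(x,y)+M)\le CU_t(y)
\end{equation}
for each $b$-edge and each $t\le2s$. A recurrent class is strongly connected by $b$-edges, so the second line of (\ref{3.3}) follows.

Next,
$$\sum_{k\le2s}\varepsilon_k\le d\sum_{j\ge1}\min\{1,M^2/j^2\}\le3dM.$$
By Lemma \ref{lem:1}, outside an event of probability $e^{-3dM/7}$, there are at most $6dM$ times $k\le2s$ with $a_k\ne b_k(x_k)$. So there are at most $7dM$ times $k\le2s$ with $a_k\ne b(x_k)$. The set of recurrent states can be left only at such times, and thus it is entered at most $7dM+1$ times. By the first inequality (\ref{3.4}), $U_t(x)\le CM$ whenever a $b$-edge leads from a transient state $x$ to a recurrent state. Every transient state is joined to such an $x$ by a path of $b$-edges. So (\ref{3.4}) gives the third line of (\ref{3.3}).

(b) Let $\sigma$ be the first time $t\in[s,2s]$ at which (\ref{3.3}) fails, and $\sigma=2s$ if there is no such time. This is a stopping time for $(\mathscr F_t)$, and $\mathsf P(\sigma<2s)=O(1/s)$. Put
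$$S(x)=\mathsf E\Bigl(\sum_{s\le t<\sigma}\varepsilon_tI_{\{x_t=x\}}\Bigm|\mathscr F_s\Bigr).$$
We claim that for all $x,y\in X$
\begin{equation}\label{3.5}
S(x)\le C(S(y)+1).
\end{equation}

First let $(x,y)$ be a $b$-edge inside a recurrent class. Suppose that $s\le t<\sigma$ and $x_t=x$. Then $x_{t+1}=y$ with conditional probability at least $4\rho$. In this case $U_{t+1}(y)\le2U_t(y)\le2C_0U_t(x)$, and $\varepsilon_{t+1}\ge c\varepsilon_t$ by (\ref{3.2}). Hence on $\{t<\sigma\}$
$$\varepsilon_tI_{\{x_t=x\}}\le C\,\mathsf E(\varepsilon_{t+1}I_{\{x_{t+1}=y\}}|\mathscr F_t).$$
Summing over $t$, we get (\ref{3.5}). Consequently, (\ref{3.5}) holds for any two states of one recurrent class.

Now let $(x,y)$ be an edge whose ends do not lie in one recurrent class. Denote by $z$ the $\mathscr F_s$-conditional expectation of the number of $t\in[s,\sigma)$ with $x_t=x$, $x_{t+1}=y$. By (\ref{2.2}), $z\ge4\rho S(x)$.

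If $y$ is transient, then by (\ref{3.2}) and (\ref{3.3}) we have $\varepsilon_t\ge1/(4C_0^2)$ at each visit to $y$ during $[s,\sigma)$. So $z\le1+4C_0^2S(y)$.

If $y$ lies in a recurrent class $\mathcal C$, then each transition from $x$ to $y$ is an entrance to $\mathcal C$. The number of entrances exceeds the number of exits by at most one. An exit at a time $t\in[s,\sigma)$ requires $a_t\ne b_t(x_t)$, which has conditional probability at most $\varepsilon_t$. So
$$z\le1+\sum_{y'\in\mathcal C}S(y')\le C(S(y)+1).$$
Thus (\ref{3.5}) holds for every edge. Since the MDP is communicating, it holds for all $x,y$.

(c) There is an $\mathscr F_s$-measurable state $y$ with $N_s(y)\ge s/d$. At each visit to it during $[s,2s)$ we have $\varepsilon_t\le d^2M^2/s^2$. Hence $S(y)\le2d^2g(2s)$. By (\ref{3.5}),
$$\mathsf E\sum_{s\le t<2s}\varepsilon_t\le\mathsf E\sum_xS(x)+s\,\mathsf P(\sigma<2s)\le Cg(2s).\qedhere$$
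\end{proof}

\begin{theorem}\label{th:1}
For every MDP in $\mathscr M$ there exists $g_0$ with the following property. If $g$ satisfies (i), (ii) and $\sup g>g_0$, then $Q$-learning with the rates (\ref{3.1}) satisfies the Robbins-Monro conditions (\ref{2.1}), and
$$R_T=O(g(T)\ln T).$$
For unbounded $g$ this is true for all MDPs in $\mathscr M$ at once. In particular, every gauge $F$ with $F(T)/\ln T\to\infty$ is attained by rates of the form (\ref{3.1}).
\end{theorem}
\begin{proof}
(a) Let $b(x)$ be the optimal action in $x$, and take $g_0$ from Lemma \ref{lem:4} with $\eta=\Delta/3$. Then $\mathsf P(b_t\ne b)=O(t^{-3})$. By (\ref{2.3}) and Lemma \ref{lem:5},
$$R_T\le C+C\sum_{k:\,2^k\le T}g(2^{k+1})=O(g(T)\ln T).$$

(b) The first condition (\ref{2.1}) is contained in Lemma \ref{lem:4}. In particular, all states are visited infinitely often. Almost surely $b_t=b$ for large $t$, and then $a_t=b(x_t)$ with conditional probability at least $1/|A|$. By L\'evy's form of the Borel-Cantelli lemma \cite[Theorem 12.15]{williams1991}, a sum of indicators is a.s.\ asymptotic to the sum of their conditional probabilities when the latter diverges. Hence $n_t(x,b(x))\ge N_t(x)/(2|A|)$ for large $t$, and so for large $t$
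$$\alpha_t^2\le\frac{4|A|^2\varepsilon_t+I_{\{a_t\ne b(x_t)\}}}{h^2(t)}.$$
We have $\mathsf P(a_t\ne b(x_t))\le\mathsf E\varepsilon_t+O(t^{-3})$. By Lemma \ref{lem:5}, the expectation of the sum of the right-hand sides is at most
$$C+C\sum_{k\ge1}\frac{g(2^{k+1})}{g(2^k)k^2}<\infty.$$
This proves the second condition (\ref{2.1}).

(c) Given a gauge $F$ with $F(T)/\ln T\to\infty$, put
$$g_1(t)=\max\Bigl\{1,\inf_{u\ge t}\frac{F(u)}{\ln(1+u)}\Bigr\},\qquad g(t)=\inf_{j\in\mathbb Z_+}2^jg_1(t^{2^{-j}}).$$
The function $g$ is unbounded and satisfies (i), (ii). Since $g\le g_1$, we have $g(T)\ln T=O(F(T))$.
\end{proof}

For example, $g(t)=\ln\ln(t+16)$ gives $R_T=O(\ln T\,\ln\ln T)$ on all of $\mathscr M$. For a given MDP, a large enough constant $g$ gives $R_T=O(\ln T)$. The proof of Lemma \ref{lem:4} uses only that $\alpha_t$ lies between its value in (\ref{3.1}) and $1/h(t)$. So the regret bound also holds for the purely global learning rate $\alpha_t=1/h(t)$, although this rate is not square summable.

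The uniqueness of optimal actions can be dropped if ties are detected with a small tolerance. Let $g$ be unbounded. By Lemma \ref{lem:4} there are $t_1<t_2<\dots$ such that $\mathsf P(\|Q_t-Q\|>1/(2k))\le t^{-3}$ for $t\ge t_k$, in all communicating MDPs with $d,|A|,B,1/q_*\le k$ and for any choice of $b_t$. For $t\in[t_k,t_{k+1})$ let $b_t(x)$ be the first action $a$ with
$$Q_t(x,a)\ge\max_{a'}Q_t(x,a')-1/k.$$
If $\|Q_t-Q\|\le1/(2k)$ and $2/k<\Delta$, this is the first optimal action $b(x)$. So $\mathsf P(b_t\ne b)=O(t^{-3})$, and the proof of Theorem \ref{th:1} applies to \emph{every} communicating MDP.

The theorem also bounds the undiscounted regret, provided that $b$ is optimal for the average reward criterion. For a given MDP this is so when $\beta$ is close enough to $1$ \cite[Chapter 10]{puterman1994}. The optimal gain $\overline r$ of a communicating MDP is constant, and then
$$\overline r+f(x)=r(x,b(x))+\sum_yq(y|x,b(x))f(y)$$
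for some function $f$. Sum this identity along the trajectory. Each step with $a_t\ne b(x_t)$ contributes a bounded error, so $T\overline r-\mathsf E\sum_{t\le T}r_t=O(g(T)\ln T)$.

\section{Regret for learning strategies with one clock}
\label{sec:4}
We first find what can be achieved with local clocks only.

\begin{theorem}\label{th:2}
Let $\omega\in(0,1]$, and let $F$ be a gauge such that $(F^{\circ k}(T))^\omega/\ln T\to\infty$ for every $k\in\mathbb N$. Then the rates
$$\varepsilon_t=F(N_t)-F(N_t-1),\qquad\alpha_t=n_t^{-\omega}$$
give $R_T=O(F(T))$ in every communicating MDP.
\end{theorem}
\begin{proof}
For $\mathcal T=[1,t]$ we have $S_{\mathcal T}(x)=F(N_t(x))$. Put $\mu_k=\rho^kF^{\circ(k+1)}(t)/d$. For large $t$ we have $\mu_0\ge\dots\ge\mu_{d-1}\ge1/\rho$. Some state satisfies $S_{\mathcal T}(x)\ge F(t/d)\ge\mu_0$, and $F(\rho\mu_k)\ge\mu_{k+1}$. Apply (\ref{2.4}) with $\mu=\mu_0,\dots,\mu_{d-1}$ along paths issuing from this state. With $\kappa_1=\rho^d/(2d)$ we get, for large $t$,
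\begin{equation}\label{4.1}
\mathsf P\bigl(\min_{x,a}n_t(x,a)<\kappa_1F^{\circ d}(t)\bigr)\le C\exp(-\kappa_1F^{\circ d}(t)).
\end{equation}

Take $J,K$ from Lemma \ref{lem:2} with $\eta=\Delta/3$, and put
$$\Lambda=\lceil e^K\rceil,\qquad s_J=T,\qquad s_j=\lfloor\kappa_1F^{\circ d}(s_{j+1}-1)/\Lambda\rfloor,\qquad\Phi=F^{\circ d(J+1)}(T).$$
By concavity, $F^{\circ d}(s_j-1)\ge c\Phi$ for all $j$, if $T$ is large. So, outside an event of probability $Ce^{-c\Phi}$, none of the events in (\ref{4.1}) with $t=s_j-1$, $0\le j\le J$, occurs.

In this case $\gamma_t\le C\Phi^{-\omega}$ for $t\ge s_0$. Moreover, for each pair the visits with numbers $s_j,\dots,\Lambda s_j$ occur during $[s_j,s_{j+1})$, and their learning rates add up to at least $\ln\Lambda\ge K$. By Lemma \ref{lem:2},
$$\mathsf P(\|Q_T-Q\|>\Delta/3)\le Ce^{-c\Phi}+CT^2e^{-c\Phi^\omega}=O(T^{-3}).$$
Since $\sum_{t\le T}\varepsilon_t=\sum_xF(N_T(x))\le dF(T)$, the result follows from (\ref{2.3}).
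\end{proof}

For the lower bounds consider the following MDP $\mathsf M_{k,p}$, where $k\in\mathbb N$ and $p\in[0,1)$. The states are $1,\dots,k$, the initial state is $1$, and the actions are $0$ and $1$.
\begin{itemize}
\item Action $0$ gives the reward $0$ and leads to state $1$.
\item In a state $x<k$, action $1$ gives the reward $-1$ and leads to $x+1$.
\item In state $k$, action $1$ leads to state $1$. It gives a reward $\Theta$ with probability $p$, and $-1$ otherwise.
\end{itemize}
For $p=0$ the only optimal action is $0$. For $p>0$ the value of always taking action $1$ is $v(x)=p\Theta\beta^{k-x}/(1-\beta^k)+O(1)$ as $\Theta\to\infty$. We fix $\Theta$ so large that $v(x)>\beta v(1)$ for all $x$. Then the only optimal action is $1$. In both cases $\mathsf M_{k,p}\in\mathscr M$.

Until the reward $\Theta$ appears, we have $Q_t(x,0)=0\ge Q_t(x,1)$, whatever the learning rate. So until then action $1$ is taken with probability $\varepsilon_t/2$. Let $\mathsf E^0$ be the expectation in $\mathsf M_{k,0}$, and $\nu_T=n_T(k,1)$. In $\mathsf M_{k,p}$, $p>0$, the reward $\Theta$ does not appear in the first $T$ steps with probability $\mathsf E^0(1-p)^{\nu_T}$. Before it appears, each action is non-optimal with conditional probability at least $1/2$. By Jensen's inequality,
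\begin{equation}\label{4.2}
R_T\ge\frac\Delta2\,T\,(1-p)^{\mathsf E^0\nu_T}\qquad\text{in }\mathsf M_{k,p}.
\end{equation}

\begin{theorem}\label{th:3}
Assume that $Q$-learning with an exploration rate $\varepsilon(t,N_t)$ and an arbitrary learning rate attains a gauge $F$. Then:
\begin{itemize}
\item[(a)] $F(T)/\ln T\to\infty$;
\item[(b)] if $t\mapsto\varepsilon(t,j)$ is non-increasing for each $j$, then $F^{\circ k}(T)/\ln T\to\infty$ for every $k$;
\item[(c)] if $\varepsilon$ is a non-increasing function of $t$ only, then $F(T)$ is not $O(T^\theta)$ for any $\theta<1$.
\end{itemize}
\end{theorem}
\begin{proof}
In $\mathsf M_{1,0}$ we have $R_T=\mathsf E^0\nu_T=\frac12\sum_{t\le T}\varepsilon(t,t)$. Hence for some $C_2\ge1$ and all $n$
\begin{equation}\label{4.3}
\sum_{j=1}^n\varepsilon(j,j)\le C_2F(n).
\end{equation}
Under the assumption of (b) we have $\varepsilon_t\le\varepsilon(N_t,N_t)$. So in $\mathsf M_{k,0}$, by (\ref{4.3}) and Jensen's inequality,
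$$\mathsf E^0n_T(x,1)\le C_2\mathsf E^0F(N_T(x))\le C_2F(\mathsf E^0N_T(x)).$$
Since $N_T(1)\le T$ and $N_T(x+1)\le n_T(x,1)$, it follows that
\begin{equation}\label{4.4}
\mathsf E^0\nu_T\le C_2^kF^{\circ k}(T).
\end{equation}
For $k=1$ this inequality holds without any monotonicity assumption.

Suppose that $F^{\circ k}(T)\le C\ln T$ along a sequence $T\to\infty$. Choose $p>0$ small. By (\ref{4.2}) and (\ref{4.4}), along this sequence $R_T\ge cT^{1-1/(2k)}$ in $\mathsf M_{k,p}$. On the other hand, concavity gives $F^{\circ k}(T)\ge T(F(T)/T)^k$. So along the same sequence $F(T)\le T^{1-1/k}(C\ln T)^{1/k}$. This contradicts $R_T=O(F(T))$ and proves (a) and (b).

In the case (c) suppose that $F(T)=O(T^\theta)$, $\theta<1$. By (\ref{4.3}), $\varepsilon_t\le Ct^{\theta-1}$. A visit to the pair $(k,1)$ requires $k$ consecutive actions $1$, so $\mathsf E^0\nu_T\le\sum_t\varepsilon_t^k$. This series converges if $k(1-\theta)>1$. Then $R_T\ge cT$ by (\ref{4.2}), a contradiction.
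\end{proof}

Theorems \ref{th:1} and \ref{th:3}(a) show that with two clocks a gauge is attainable if and only if $F(T)/\ln T\to\infty$. Theorems \ref{th:2} (with $\omega=1$) and \ref{th:3}(b) show that with the local clock a gauge is attainable if and only if
$$F^{\circ k}(T)/\ln T\to\infty\qquad\text{for all }k.$$
Nothing more is gained from functions $\varepsilon(t,j)$ which are non-increasing in both clocks, in analogy with the learning rates of \cite{rokhlin2018}.

For instance, gauges of the order $T^\theta$ or $\exp((\ln T)^\theta)$, $0<\theta<1$, satisfy this condition, while those of the order $(\ln T)^\ell$ do not. The rate $\varepsilon_t=N_t^\theta-(N_t-1)^\theta$ gives the regret $O(T^\theta)$ for every $\theta\in(0,1)$. But for the limiting rule $\varepsilon_t=c/N_t$, the derivation of (\ref{4.4}) gives $\mathsf E^0\nu_T=O(\ln\ln T)$ when $k=2$. By (\ref{4.2}), in $\mathsf M_{2,p}$ with small $p$ we then have $R_T\ge T/\ln T$ for large $T$.

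\section{Regret for local learning rates}
\label{sec:5}
The learning rate (\ref{3.1}) also involves the global clock. We show that it cannot be replaced by the usual rates $n_t^{-\omega}$. The reason is that a pair which was visited often at an early stage keeps a tiny learning rate, and later fails to respond to new information. The next theorem covers the exploration rate (\ref{3.1}). It also covers every function of $t$ alone, monotone or not, and thus forced exploration on prescribed blocks of time.

\begin{theorem}\label{th:4}
Let $\alpha_t=n_t^{-\omega}$, $\omega\in(0,1]$, and let $j\mapsto\varepsilon(t,j)$ be non-increasing for each $t$. Then there is no $\ell\in\mathbb N$ such that $R_T=O((\ln T)^\ell)$ for all MDPs in $\mathscr M$.
\end{theorem}
\begin{proof}
Suppose that such an $\ell$ exists. Consider three states which are visited cyclically whatever the actions, with the reward $0$ for action $0$ and $-1$ for action $1$. In this MDP $N_t=\lceil t/3\rceil$ and the greedy action is always $0$. Hence
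$$\Sigma(T):=\sum_{t\le T}\varepsilon(t,\lceil t/3\rceil)=2R_T=O((\ln T)^\ell).$$
In any MDP, $\varepsilon_t\le\varepsilon(t,\lceil t/3\rceil)$ whenever $N_t\ge t/3$.

Define an MDP $\mathsf M$ with the states $1,2$, the initial state $1$, and the actions $0,1$:
\begin{itemize}
\item the pair $(1,0)$ leads to state $2$, and all other pairs lead to state $1$;
\item the pairs $(1,0)$ and $(2,0)$ give the reward $0$;
\item the pair $(1,1)$ gives $0$ or $1$, and the pair $(2,1)$ gives $-1$ or $\Theta$, with equal probabilities.
\end{itemize}
For large $\Theta$ the unique optimal actions are $0$ in state $1$ and $1$ in state $2$. Let $\mathsf M'$ be the same MDP with $\Theta$ replaced by $-1$. There the unique optimal actions are $1$ in state $1$ and $0$ in state $2$. Both MDPs belong to $\mathscr M$, and in both $N_t(1)\ge t/2$. We draw the sequence of rewards of each pair in advance, independently of the randomization of actions.

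Let $m$ be a large integer and let $\tau$ be the time of the $(m+1)$-th visit to $(1,1)$. Put
$$T_0=\lceil\exp(m^{1/(2\ell)})\rceil,\qquad T_1=4^m,\qquad T_2=\lceil\exp(m^{3\ell})\rceil.$$
For $t\le\tau$ we have
\begin{equation}\label{5.1}
n_t(1,0)\ge(t-m-1)/2.
\end{equation}

(a) Denote by $\mathsf P^0$ the law of the process when all random rewards take their lower values. Then $Q_t(1,0)=Q_t(1,1)=Q_t(2,0)=0\ge Q_t(2,1)$, and the greedy action is always $0$. We claim that
\begin{equation}\label{5.2}
\mathsf P^0\bigl(T_0<\tau\le T_1,\ n_\tau(2,1)\le m^{2\ell}\bigr)\to1,\qquad m\to\infty.
\end{equation}
First, $\mathsf P^0(\tau\le T_0)\le\Sigma(T_0)/m\to0$. Next, in $\mathsf M'$ the first $m$ rewards of $(1,1)$ vanish with probability $2^{-m}$. Given this event, the process up to $\tau$ has the law $\mathsf P^0$. The pair $(1,0)$ is not optimal in $\mathsf M'$, so by (\ref{5.1})
$$c\,2^{-m}\,\mathsf P^0(\tau>T_1)\,(T_1-m-1)\le R_{T_1}=O(m^\ell).$$
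Thus $\mathsf P^0(\tau>T_1)\to0$. Finally, if $x_t=2$ and $3m\le t<\tau$, then $N_t\ge(t-m)/2\ge t/3$. So the $\mathsf P^0$-expectation of $n_{\min\{\tau,T_1\}}(2,1)$ is at most $3m+\Sigma(T_1)=O(m^\ell)$. The Markov inequality now gives (\ref{5.2}).

(b) In $\mathsf M$ let $\zeta_1,\zeta_2,\dots$ be the rewards of $(1,1)$. Let $\mathcal E$ be the event that
$$\zeta_1=\dots=\zeta_m=0,\qquad\zeta_{m+1}=\dots=\zeta_{3m}=1,$$
and that the first $m^{2\ell}$ rewards of $(2,1)$ equal $-1$. Then $\mathsf P(\mathcal E)=2^{-3m-m^{2\ell}}=T_2^{-o(1)}$. Each of the following three properties has conditional probability tending to $1$ given $\mathcal E$.

First, $T_0<\tau\le T_1$ and $Q_\tau(1,0)=0$. This follows from (\ref{5.2}), since the process follows the law $\mathsf P^0$ until an upper reward value appears.

Second, at most $m^{4\ell^2}$ non-greedy actions are taken in state $1$ up to time $T_2$. Indeed, the expected number of such actions is at most $\Sigma(T_2)=O(m^{3\ell^2})$.

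Third, $Q_t(1,1)\ge1/(m+1)$ for all $t>\tau$. To see this, put
$$Y_0=0,\qquad Y_n=(1-n^{-\omega})Y_{n-1}+n^{-\omega}\zeta_n.$$
The pair $(1,1)$ leads to state $1$. So, by induction, after $n$ updates its value is at least $Y_n\ge0$. On $\mathcal E$ we have $Y_{m+1}\ge1/(m+1)$, the sequence $Y_n$ increases for $m<n\le3m$, and
$$Y_{3m}\ge1-\prod_{n=m+1}^{3m}(1-1/n)=2/3.$$
For $n>3m$ the variable $Y_n$ is a convex combination of $Y_{3m}$ and $\zeta_{3m+1},\dots,\zeta_n$. The weight of $\zeta_k$ is non-decreasing in $k$, because $k^\omega-1\le(k-1)^\omega$. So all these weights are at most $n^{-\omega}$. By Hoeffding's inequality, $\mathsf P(Y_n<1/4\,|\,\mathcal E)\le\exp(-n^\omega/8)$. The sum of these bounds over $n>3m$ tends to $0$.

(c) Suppose that all three properties hold. By (\ref{5.1}), after $\tau$ the learning rate of $(1,0)$ is at most $(T_0/3)^{-\omega}$. We show by induction that $b_t(1)=1$ for $\tau<t\le T_2$. If this is true at all times in $(\tau,t)$, then $(1,0)$ was updated at most $m^{4\ell^2}$ times during this interval. Hence, for large $m$,
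$$Q_t(1,0)\le2Bm^{4\ell^2}(T_0/3)^{-\omega}<\frac1{m+1}\le Q_t(1,1),$$
and $b_t(1)=1$.

So the non-optimal pair $(1,1)$ is visited at least $T_2/2-T_1-m^{4\ell^2}\ge T_2/3$ times up to time $T_2$. It follows that in $\mathsf M$
$$R_{T_2}\ge c\,\mathsf P(\mathcal E)\,T_2=T_2^{1-o(1)},$$
a contradiction.
\end{proof}

Two questions remain open. Theorems \ref{th:2} and \ref{th:4} do not determine exactly which gauges are attainable when the exploration rate uses both clocks and the learning rate is local. We also do not know whether logarithmic regret is possible in the presence of several optimal actions without the tolerance introduced after Theorem \ref{th:1}.

\end{document}
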